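# Only Net Drift Matters: Adaptive Calibration under Signed Non-Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Known adaptive guarantees for online calibration degrade with $C$, the total absolute deviation of the outcome means from a constant. This measure treats a seasonal environment as fully adversarial. We ask whether deviations of opposite signs may be allowed to cancel, and show that they may. Let $D\le C$ be the largest *signed* deviation accumulated over an interval, and let $\gamma\in(0.58,0.608)$ be the minimax exponent of $\ell_1$ calibration. We give a forecaster that does not know $D$ and has $\ell_1$ calibration error $\tilde O(\sqrt T+T^{1-\gamma}D^{2\gamma-1})$ throughout $T$ rounds against adaptive adversaries. This is optimal up to $T^{o(1)}$ for every $D$, even if the same budget is imposed on $C$. The signed and absolute budgets therefore have the same minimax exponent. A second forecaster is explicit, takes $O(\log T)$ time per round, and has $\ell_2$ and KL calibration error $\tilde O((1+D)^{1/3})$. Both results come from bounding the age of errors made far from the long-run mean, in place of the number of forecasts made there.

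## 1 Introduction

A probability forecast should be usable at face value: an event announced at 30% should happen about three times in ten. Foster and Vohra (1998) showed that a randomized forecaster can guarantee this on every binary sequence. The optimal $\ell_1$ calibration error after $T$ rounds is now known to be $T^{\gamma+o(1)}$ (Noarov, 2026; Zou, 2026), where $0.58008<\gamma<0.60791$ (Noarov, 2026). For i.i.d. outcomes it is of order $\sqrt T$.

Liu, Luo and Ratliff (2026) interpolate between the stationary and adversarial regimes. If outcome $t$ has mean $q_t$, their bounds depend on $C=\min_p\sum_t|q_t-p|$ and on the number $W$ of stationary segments. Both quantities can be linear in $T$ in tame environments, such as a chance of rain that rises every winter and falls every summer. Yet the concentration bound that motivates $C$ involves only a signed sum. This suggests the *net drift*

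$$D=\min_{p\in[0,1]}\ \max_{\text{intervals }I}\ \Big|\sum_{t\in I}(q_t-p)\Big|\ \le\ C,$$

and raises a question: *is calibration under a budget on net drift as easy as calibration under the same budget on absolute deviation?*

There is reason for doubt. Predicting past averages gives only $\tilde O(\sqrt T+D)$. A forecaster that follows the seasons instead spreads its errors over many forecast values, where they do not cancel. It also makes linearly many forecasts far from the long-run mean, whereas the existing analyses work by showing that such forecasts are rare.

**Contributions.** We show that the answer is yes. Table 1 summarizes the results.

- In Section 3, one forecaster achieves $\mathrm{Cal}_1=\tilde O(\sqrt T+T^{1-\gamma}D^{2\gamma-1})$ for all $D$ at once. Theorem 2.2 matches this up to $T^{o(1)}$, even when the budget is imposed on $C$. For sinusoidal means of period $T^{0.7}$, earlier bounds give nothing below $T^{0.58}$, while ours gives $\tilde O(T^{0.544})$.
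- In Section 4, an explicit forecaster achieves $\tilde O((1+D)^{1/3})$ for $\ell_2$ and KL calibration. Compared with Liu et al., it replaces $C$ by $D$, pseudo KL error by true KL error, and polynomial time per round by logarithmic time.
- Both guarantees hold at every time and for the best partition of the horizon into intervals, each with its own long-run mean. In particular, they contain the known $\tilde O(\sqrt{WT})$ and $\tilde O(W)$ bounds.

*Table 1. Calibration guarantees, with logarithmic factors omitted from the bounds. Note that $\gamma-\frac12<0.108$.*

| Metric | Reference | Bound | Time per round |
|---|---|---|---|
| $\mathrm{Cal}_1$ | Liu et al.; Huang et al. | $\sqrt T(1+C^2/T)^{1/6}$ | polynomial |
| $\mathrm{Cal}_1$ | Noarov; Zou | $T^{\gamma+o(1)}$ | $O(\log T)$ (Noarov) |
| $\mathrm{Cal}_1$ | **Theorem 3.2** | $\sqrt T(1+D^2/T)^{\gamma-1/2}$ | not efficient |
| $\mathrm{Cal}_1$ | **Theorem 2.2** (lower bound) | $\sqrt T(1+D^2/T)^{\gamma-1/2-o(1)}$ | – |
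| $\mathrm{Cal}_2$, pseudo KL | Liu et al. | $(1+C)^{1/3}$ | polynomial |
| $\mathrm{KLCal}$ | Luo et al. | $T^{1/3}$ | non-constructive |
| $\mathrm{Cal}_2$, $\mathrm{KLCal}$ | **Theorem 4.1** | $(1+D)^{1/3}$ | $O(\log T)$ |

**Related work.** The closest results are those of Liu et al. (2026) and Huang et al. (2026). The latter also treat multicalibration, and both charge for absolute residuals. From Liu et al. we take doubling epochs and a grid that coarsens geometrically away from an estimated center. KL calibration and the use of arcsine coordinates for it are due to Luo et al. (2025).

Worst-case bounds go through the sign-preservation game of Qiao and Valiant (2021). Dagan et al. (2025) beat $T^{2/3}$ by biasing forecasts on purpose and correcting the errors later. Dai and Fishelson (2026) and Chen (2026) sharpened this method, and Noarov (2026) and Zou (2026) made it tight. Section 3 uses Zou's accounts and three-action tables, Noarov's reciprocal weights, and the minimax argument of Hart (2025). Its new ingredients are a table for a game with one-sided memory (Lemma 3.1) and the age bound that makes this game relevant (Lemma B.4). Our lower bound adapts the arguments of Dagan et al. and Chen to a narrow range of means.

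## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\bar x_S$ for the average of a sequence $x$ over a set $S$ of rounds. Intervals of rounds are contiguous. We assume $T\ge4$, fix a failure probability $\delta\in(0,1)$, and let $\iota$ be a sufficiently large constant multiple of $\log(T/\delta)$. The notation $\tilde O$ hides powers of $\iota$. The Bernoulli relative entropy is $\mathrm{KL}$. Put $\theta(p)=\arcsin\sqrt p$ and $d(p,z)=|\theta(p)-\theta(z)|$. Appendix A.1 recalls that

$$d(p,z)^2\le\tfrac{\pi^2}{4}|p-z|,\qquad d(p,z)^2\le \mathrm{KL}(p,z)\le(2+\ln T)\,d(p,z)^2,\tag{1}$$

where the last inequality requires $z\in[1/T,1-1/T]$.

**Problem setup.** In round $t$, an adversary who sees the past chooses $q_t\in[0,1]$. The forecaster draws $p_t\in[0,1]$ without seeing $q_t$. An outcome $y_t\sim\mathrm{Ber}(q_t)$ is drawn independently of that draw and is revealed. For an interval $I$, let $I_p=\{t\in I:p_t=p\}$ and

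$$\mathrm{Cal}_r(I)=\sum_p|I_p|\,|\bar y_{I_p}-p|^r,\qquad \mathrm{KLCal}(I)=\sum_p|I_p|\,\mathrm{KL}(\bar y_{I_p},p).$$

By convexity, these errors are subadditive over disjoint intervals. By Pinsker's inequality, $\mathrm{Cal}_2\le\mathrm{KLCal}$.

**Non-stationarity measures.** For a sequence $x$ and an interval $I$, define

$$D_x(I)=\min_p\max_{I'\subseteq I}|I'|\,|\bar x_{I'}-p|,\qquad \Lambda_x(I)=\min_p\max_{I'\subseteq I}|I'|\,d(\bar x_{I'},p)^2,$$

where $I'$ ranges over intervals. Thus $D=D_q([T])$, and $\Lambda_x\le\frac{\pi^2}4D_x$ by (1).

Periodic means have $D$ at most their period. As a model of long memory, suppose $|\sum_{t\in I}(q_t-p)|=\tilde O(|I|^h)$ on all intervals, for fixed $p\in(0,1)$ and $h\ge\frac12$. Then $D=\tilde O(T^h)$ and $\Lambda_q([T])=\tilde O(T^{2h-1})$. In both examples $C$ can be linear in $T$.

**The worst-case exponent.** Position $i$ of a word $x$ over $[n]$ is a *suffix minimum* if $x_j\ge x_i$ for all $j>i$. It is *strict* if all these inequalities are strict. Suffix maxima are defined symmetrically.

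For a random word and a nonempty word $h$, let $r(h)$ be the probability that $h$ is a prefix and its last position is a strict suffix minimum. Define $l(h)$ in the same way with maxima. Let $U(n,m)\ge1$ be the largest value of $\sum_h\min\{r(h),l(h)\}$ over laws on words over $[n]$ of length at most $m$. We import the following.

**Fact 2.1** (Zou, 2026, Theorem 1, Section 3.1 and Lemma 6). *The minimax exponent $\gamma\in(\frac12,\frac23]$ satisfies:*

*(a) $\sum_h\sqrt{r(h)l(h)}\le n^{2\gamma-1}m^\gamma$ for every law on words over $[n]$ of length at most $m$;*

*(b) $\gamma=\sup_{n\ge2,m\ge1}\frac{\log(nU(n,m))}{\log(n^2m)}$, and $U(nn',mm')\ge U(n,m)U(n',m')$.*

**Baseline lower bound.** The next theorem sets our target. It is proved in Appendix A.3.

**Theorem 2.2.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. For every $B\in[0,T]$ and every forecaster, some fixed sequence of means with $D\le C\le B$ forces*

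$$\mathbb E\,\mathrm{Cal}_1([T])\ge c_\eta\sqrt T\,(1+B^2/T)^{\gamma-1/2-\eta}.$$

**From unknown to known parameters.** A restart schedule in the spirit of Luby et al. (1993) handles both the unknown drift and the unknown partition. The proof is in Appendix A.2.

**Lemma 2.3.** *Let $\mathrm{Err}$ be $\mathrm{Cal}_1$ or $\mathrm{KLCal}$, and let $\mathcal A$ be a finite set of forecasters. Each $a\in\mathcal A$ has a threshold $\tau_a>0$ and a set of "easy" outcome strings that is closed under contiguous substrings. Suppose that a single round of $a$ never has error above $\tau_a$. Suppose also that, against every adversary, with probability at least $1-\delta/(2T)$, $a$ has $\mathrm{Err}([t])\le\tau_a$ whenever $t\le T$ and $y_1\dots y_t$ is easy.*

*Then one forecaster guarantees the following with probability at least $1-\delta/2$. For every partition of $[T]$ into intervals $I_j$ whose outcomes are easy for $a_j\in\mathcal A$,*

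$$\max_{t\le T}\mathrm{Err}([t])\le2|\mathcal A|\sum_j\tau_{a_j}.$$

All our base forecasters predict $1/2$ in round 1 and then work in epochs. Epoch $j\ge0$ consists of rounds $2^j+1,\dots,2^{j+1}$. It starts afresh, with *center* $c$ equal to the average of the first $2^j$ outcomes.

## 3 Achieving $\mathrm{Cal}_1=\tilde O(\sqrt T+T^{1-\gamma}D^{2\gamma-1})$

**High-level idea.** Suppose a forecast at distance $w$ above the center has collected too many ones. It can be corrected by announcing it again when the mean is lower. Small net drift forces the mean back down within about $D/w$ rounds, so we can keep such errors young.

An error of the opposite sign needs a higher mean, which may never come. These errors can pile up over all $Tw/D$ swings. We therefore need a strategy for a game in which one sign is soon forgotten and the other is remembered forever.

**A game with one-sided memory.** A *table* assigns an action $+$, $-$ or $\downarrow$ to each position of a word, as a function of the prefix ending there. Fix an integer price $M\ge1$. For a set $S$ of positions of a word $x$, define the *charge*

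$$\mathrm{ch}^+(S)=\#\{i\in S:\text{suffix minimum with action }+\}+M\cdot\#\{x_i:\ i\in S\text{ is a suffix minimum with action }\downarrow\}.$$

The second term counts distinct letters. Define $\mathrm{ch}^-(S)$ likewise, using suffix maxima and the action $-$.

**Lemma 3.1.** *For all integers $n,M\ge1$ and $1\le L\le H$, there is a table such that every word over $[n]$ of length at most $H$ satisfies*

$$\mathrm{ch}^+(\text{last }L\text{ positions})+\mathrm{ch}^-(\text{all positions})\le O(\log^3(2H))\,(nL)^{2\gamma-1}(MH)^{1-\gamma}.$$

Up to logarithms, the case $L=H$ corresponds to Zou's Lemma 8. The lemma says that shortening the memory of just one sign by a factor $k$ is worth as much as shrinking the alphabet by $k$.

**The forecaster.** By the minimax theorem, it suffices to describe a forecaster that is told the conditional mean $\mu_t$ of $y_t$. It has a horizon parameter $H$ and a drift parameter $B\ge1$.

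> **Algorithm 1** (one epoch, with center $c$)
>
> *Cells.* Let $\epsilon_0$ be the largest power of two that is at most $H^{-1/2}$. For each width $\epsilon\in\{1,\frac12,\dots,\epsilon_0\}$, cell $i\in\mathbb Z$ is $[c+i\epsilon,c+(i+1)\epsilon)$. Keep the cells that meet $[0,1]$. The parent of a cell is the cell of width $2\epsilon$ containing it.
>
> *Accounts.* Each cell has a plus account with report $c+(i-1)\epsilon$ and a minus account with report $c+(i+2)\epsilon$, both clipped to $[0,1]$. Using an account means forecasting its report $p$ and adding $y_t-p$ to its balance $Z$, initially $0$.
>
> *Families.* Cells with $-4\le i<4$ are *central*. For $n=4,8,16,\dots$, the cells with $n\le i<2n$ form an *upper band* and those with $-2n\le i<-n$ form a *lower band*, both at *distance* $w=n\epsilon$. Split each band into three *families* by $i\bmod3$. Each family keeps a word and uses the table of Lemma 3.1 with $M=\epsilon^{-2}$ and $L=\min\{H,\lfloor13B/w\rfloor\}$. Lower families use the mirror image, with the order and the signs reversed.
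>
> An account is *loaded* if it is in an upper band with $Z>1$, or in a lower band with $Z<-1$. It is *correctable* if $Z>1$ and $\mu_t\le p-\epsilon$, or if $Z<-1$ and $\mu_t\ge p+\epsilon$. In each round, do one of the following.
>
> 1. *Correction.* If some account is correctable, use one. Prefer loaded accounts, and among them the report farthest from $c$.
> 2. *Placement.* Otherwise, at every width, append the cell containing $\mu_t$ to its family's word and read the action. Central cells always answer $\downarrow$. Take the widest cell that answers with a sign, and use its account of that sign. If all answer $\downarrow$, make a *forced* placement in the plus account of the narrowest cell.

**Theorem 3.2.** *There is a forecaster, given only $T$ and $\delta$, with the following guarantee against every adaptive adversary. With probability at least $1-\delta$, for every partition of $[T]$ into intervals $I_j$,*

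$$\max_{t\le T}\mathrm{Cal}_1([t])=\tilde O\Big(\sum_j\Big[\sqrt{|I_j|}+|I_j|^{1-\gamma}D_q(I_j)^{2\gamma-1}\Big]\Big).$$

**Proof sketch.** While a balance exceeds $1$, no placement occurs much below its cell. The placements that built this balance are therefore suffix minima, and the balance is paid for by $\epsilon\cdot\mathrm{ch}^+$. The priority given to loaded accounts ensures that an account at distance $w$ stays loaded for at most $13B/w$ rounds. Hence only the charges in Lemma 3.1 arise. Each family contributes

$$\tilde O\big(\epsilon\,(nL)^{2\gamma-1}(H/\epsilon^2)^{1-\gamma}\big)=\tilde O\big((wL)^{2\gamma-1}H^{1-\gamma}\big)=\tilde O\big(B^{2\gamma-1}H^{1-\gamma}\big),$$

whatever its width and distance. Appendix B gives the full proof.

## 4 Achieving $\mathrm{Cal}_2,\ \mathrm{KLCal}=\tilde O((1+D)^{1/3})$

**High-level idea.** Here a simpler rule suffices, and it does not need the means. We round forecasts toward the center. Once a forecast above the center has collected too many ones, it becomes a *wall*: nothing lower is announced until the excess is gone. A wall far from the center cannot stand for long, so it accumulates little rounding error.

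To control the other errors we use defensive forecasting (Vovk et al., 2005) against likelihood-ratio statistics of Shiryaev–Roberts type (Roberts, 1966). As in Foster (1999), we randomize between two adjacent forecasts.

> **Algorithm 2** (one epoch, with center $c$ and parameter $B\ge1$)
>
> *Grid.* Let $K=\lceil B^{1/3}\rceil$, and let $z_0$ be $c$ clipped to $[1/T,1-1/T]$. For $i\ge1$, define $z_{\pm i}$ by $\theta(z_{\pm i})=\theta(z_0)\pm T^{-1/2}(1+1/K)^{i-1}$, keeping only values in $[\theta(1/T),\theta(1-1/T)]$. There are $N=O(K\log T)$ points.
>
> *Targets.* Let $[a_i,b_i]$ be $[z_i,z_{i+1}]$ for $i>0$, $[z_{i-1},z_i]$ for $i<0$, and $[z_{-1},z_1]$ for $i=0$. Read a missing upper neighbor as $1$ and a missing lower neighbor as $0$.
>
> *Walls.* Let $Z_i$ be the sum of $y_t-z_i$ over the plays of index $i$. Index $i$ is *loaded* if $iZ_i>0$. The *wall* is the loaded index farthest from $0$. A wall $i>0$ allows only indices $\ge i$, and a wall $i<0$ allows only indices $\le i$. Without a wall, all indices are allowed.
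>
> *Capitals.* For $1\le k\le k_0=\lceil2\log_2T\rceil$, start with $A^\pm_{i,k}=1$. After playing $i$ and seeing $y$, set
> $$A^+_{i,k}\leftarrow1+A^+_{i,k}\Big(1+2^{-k}\frac{y-b_i}{b_i}\Big),\qquad A^-_{i,k}\leftarrow1+A^-_{i,k}\Big(1+2^{-k}\frac{a_i-y}{1-a_i}\Big).$$
> If $i$ was the wall when it was played, skip the $A^-$ update if $i>0$ and the $A^+$ update if $i<0$.
>
> *Forecast.* Let $g_i(y)$ be the total change in capital from playing $i$ and seeing $y$, not counting the added ones. Draw an allowed index $i$ from a distribution with $\mathbb E_i\,g_i(y)\le0$ for both $y\in\{0,1\}$. Announce $z_i$.

While one side has a wall, the other side is not played. So all loaded indices have the same sign, and the wall is well defined.

**Theorem 4.1.** *Algorithm 2, combined through Lemma 2.3, uses $O(\log T)$ real operations per round. Against every adaptive adversary, with probability at least $1-\delta$, for every partition of $[T]$ into intervals $I_j$,*

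$$\max_{t\le T}\mathrm{KLCal}([t])=\tilde O\Big(\sum_j(1+\Lambda_q(I_j))^{1/3}\Big)\le\tilde O\Big(\sum_j(1+D_q(I_j))^{1/3}\Big).$$

*The same bound holds for $\mathrm{Cal}_2$.*

**Proof sketch.** Each unloaded index contributes $\tilde O(1)$. A loaded index at distance $w$ from the center has been loaded for $\tilde O((B+N)/w^2)$ rounds. The grid spacing there is about $w/K$, so all loaded indices at distance about $w$ together have rounding error $\tilde O((B+N)/K^2)$. The total is $\tilde O(K+B/K^2)$. Appendix C gives the full proof.

## 5 Conclusion and Future Work

Deviations from stationarity that cancel over time do not raise the minimax exponent of $\ell_1$ calibration. They can also be dropped from the known adaptive bounds for $\ell_2$ and KL calibration.

Three gaps remain. The forecaster of Theorem 3.2 comes from minimax arguments and is not efficient. Theorems 2.2 and 3.2 match only up to $T^{o(1)}$. Finally, we do not claim that the exponent $1/3$ in Theorem 4.1 is optimal.

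## References

- L. Birgé and P. Massart. Minimum contrast estimators on sieves. *Bernoulli*, 1998.
- E. Chen. Narrowing the sequential calibration gap from both sides. arXiv:2612.20611, 2026.
- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*, 2025.
- E. Dai and M. Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623, 2026.
- D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 1999.
- D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- S. Hart. Calibrated forecasts: the minimax proof. Springer, 2025.
- Z. Huang, J. Morgenstern, A. Roth and C. J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.
- J. Liu, H. Luo and L. J. Ratliff. Adaptive calibration in non-stationary environments. arXiv:2605.11490, 2026.
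- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
- H. Luo, S. Senapati and V. Sharan. Simultaneous swap regret minimization via KL-calibration. 2025.
- G. Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
- M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.
- S. W. Roberts. A comparison of some control chart procedures. *Technometrics*, 1966.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- Z. Zou. The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.

## Appendix A: Omitted Proofs in Section 2

### A.1 Technical Lemmas

Write $d=d(p,z)$. This is the angle between the unit vectors $(\sqrt p,\sqrt{1-p})$ and $(\sqrt z,\sqrt{1-z})$. The three parts of (1) follow from these facts:

- $|p-z|=\sin d\cdot\sin(\theta(p)+\theta(z))\ge\sin^2d$.
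- By Jensen's inequality, $\mathrm{KL}(p,z)\ge-2\ln\cos d\ge d^2$.
- The pointwise bound $u\ln u-u+1\le(2+\max\{\ln u,0\})(\sqrt u-1)^2$, applied to the likelihood ratio, gives $\mathrm{KL}(p,z)\le(2+\ln T)(2-2\cos d)$. This comparison is standard (Birgé and Massart, 1998).

**Lemma A.1.** *With probability at least $1-\delta/2$, every interval $I$ satisfies $D_y(I)\le D_q(I)+O(\iota\sqrt{|I|})$ and $\Lambda_y(I)\le2\Lambda_q(I)+O(\iota)$.*

*Proof.* Apply Freedman's inequality with a union bound over intervals and dyadic variance levels. For all $I$,

$$|\bar y_I-\bar q_I|=O\Big(\sqrt{\iota\min\{\bar q_I,1-\bar q_I\}/|I|}+\iota/|I|\Big).$$

This gives the first claim. Since $|\sqrt u-\sqrt v|\le\min\{|u-v|/\sqrt v,\sqrt{|u-v|}\}$, it also gives $|\sqrt{\bar y_I}-\sqrt{\bar q_I}|=O(\sqrt{\iota/|I|})$, and the same bound for the complements. Hence $d(\bar y_I,\bar q_I)=O(\sqrt{\iota/|I|})$. The triangle inequality gives the second claim. ∎

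### A.2 Proof of Lemma 2.3

List the pairs $(a,i)\in\mathcal A\times\{1,2,\dots\}$ in nondecreasing order of the *key* $i\tau_a$. For each pair in turn, run a fresh copy of $a$ until the error of that run exceeds $\tau_a$. By subadditivity, each run has error at most $2\tau_a$. There are at most $T$ runs, so all their guarantees hold with probability at least $1-\delta/2$.

Let $X_j$ be the key of the run that plays the last round of $I_j$, with $X_0=0$. Some listed run of $a_j$ has its key in $(X_{j-1},X_{j-1}+\tau_{a_j}]$. That run cannot begin before $I_j$. If it begins inside $I_j$, it lasts through the end of $I_j$. If it does not, the last round of $I_j$ is played by an earlier run in the list. Either way, $X_j\le X_{j-1}+\tau_{a_j}$.

All keys used are therefore at most $X=\sum_j\tau_{a_j}$. Each $a$ is run at most $X/\tau_a$ times, and subadditivity gives the bound. ∎

### A.3 Proof of Theorem 2.2

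We may assume $\eta<\gamma-\frac12$. Put $\tau=B^2/(288T)$. If $\tau<1$, the folklore $\Omega(\sqrt T)$ bound for fair coins suffices. Assume $\tau\ge1$.

**The environment.** By Fact 2.1(b), choose $n_1\ge2$ and $m_1$ with $n_1U(n_1,m_1)\ge(n_1^2m_1)^{\gamma-\eta/2}$. Let $(n,m)=(n_1^j,m_1^j)$ for the largest $j\ge0$ with $n^2m\le\tau$. Supermultiplicativity gives

$$U:=U(n,m)\ge\Omega_\eta\big(\sqrt m\,\tau^{\gamma-1/2-\eta/2}\big).$$

Fix a law attaining $U$, and let $P(h)$ be the probability of the prefix $h$. Call $h$ *$\sigma$-good* if $\min\{r(h),l(h)\}\ge\sigma P(h)$. Let $N(\sigma)\le m$ be the expected number of $\sigma$-good prefixes. Then $U=\int_0^1N(\sigma)\,d\sigma$, and the range $\sigma\le1/(2m)$ contributes at most $\frac12\le U/2$. So we can fix $\sigma$ with $\sigma N(\sigma)\ge U/(2\ln(2m))$.

Set $\ell=\lfloor T/m\rfloor$ and $\epsilon=\ell^{-1/2}$. Draw a word $x$ and an independent fair sign $\xi$. For each position $i$ ending a $\sigma$-good prefix, play a *block* of $\ell$ rounds with mean $\frac12+2\epsilon x_i$. Fill the remaining rounds with mean $\frac12+2\epsilon x_{\rm last}+\xi\epsilon$, or with $\frac12$ if $x$ is empty. Since $(2n+1)\epsilon\le3\sqrt{2\tau/T}=B/(4T)$, all means lie in $[\frac12,\frac34]$ and $C\le B$.

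A block with mean $v$ is *up-safe* if all later means are at least $v+\epsilon$. It is *down-safe* if they are all at most $v-\epsilon$. The history through the end of a block depends on $(x,\xi)$ only through the block's prefix. Given that prefix and that history, each kind of safety therefore has probability at least $\sigma/2$.

Write $V=\mathbb E\,\mathrm{Cal}_1([T])$ and $Z_t(p)=\sum_{s\le t:\,p_s=p}(y_s-p)$. Below, sums over $t$ run over rounds in blocks.

**Biased forecasts are costly.** Let $g_t$ be the conditional expected increase in round $t$ of the positive part of $Z(p_t)$ if $p_t\le q_t$, and of its negative part otherwise. By Jensen's inequality, $g_t\ge0$. The conditional expected increase of $\sum_p|Z(p)|$ is $2g_t-|q_t-p_t|$. Hence $\mathbb E\sum_t|q_t-p_t|\le2\,\mathbb E\sum_tg_t$.

Given $(x,\xi)$, the sum of $Z_t(p)_+$ over $p\le\min_{s>t}q_s$ is a submartingale. In an up-safe block its drift is at least $g_t\mathbf 1\{p_t\le q_t\}$. The mirror statement holds for negative parts and down-safe blocks. Adding the two gives $V\ge\frac\sigma2\,\mathbb E\sum_tg_t$, so

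$$\mathbb E\sum_t|q_t-p_t|\le4V/\sigma.\tag{2}$$

**Local errors are costly.** For a block with mean $v$, let $J=(v-\epsilon,v+\epsilon)$, and let $Y=\sum_{p\in J}|Z(p)|$ at the end of the block. Up-safe blocks have disjoint sets $J$. Given $(x,\xi)$, the sum $\sum_{p\in J}Z_t(p)_+$ is a submartingale after such a block. Adding the mirror statement gives

$$\mathbb E\sum_{\rm blocks}Y\le2V/\sigma.\tag{3}$$

**Every block pays one of these costs.** Condition on a block's prefix and on the history before it. Let $X_0$ be the initial value of $\sum_{p\in J}Z(p)$. With sums over this block,

$$Y\ge\Big|X_0+\sum_t(y_t-v)\Big|-\Big|\sum_t\mathbf 1\{p_t\notin J\}(y_t-v)\Big|-\sum_t|v-p_t|.$$

Let $\beta$ be the expectation of the last sum. By binomial anti-concentration, the first term has expectation $\Omega(\sqrt\ell)$ uniformly in $X_0$. The second is the absolute value of a martingale sum of variance at most $\beta/\epsilon$, so its expectation is at most $(\beta\sqrt\ell)^{1/2}$. Therefore $\mathbb EY+\beta=\Omega(\sqrt\ell)$.

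Summing over blocks and using (2) and (3),

$$V=\Omega\big(\sigma N(\sigma)\sqrt\ell\big)=\Omega\big(\sqrt{T/m}\;U/\ln(2m)\big)=\Omega_\eta\big(\sqrt T\,\tau^{\gamma-1/2-\eta}\big).$$

Some fixed $(x,\xi)$ forces at least this average. ∎

## Appendix B: Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

We first build a table that trades one charge against the other. The decomposition by ages and ranks below is from Zou (2026, Section 4).

**Lemma B.1.** *For all integers $n,m,M\ge1$ and every $\rho>0$, there is a table on words over $[n]$ of length at most $m$ whose total charges satisfy $\mathrm{ch}^+\le\rho F$ and $\mathrm{ch}^-\le F/\rho$. Here $F=F(n,m)=c_1\log_2^2(2m)\,n^{2\gamma-1}M^{1-\gamma}m^\gamma$, and $c_1$ is an absolute constant.*

*Proof.* **Weights.** For each length bound $m'$, there is a positive function $\omega$ on prefixes such that every word of length at most $m'$ satisfies

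$$\sum_{\text{strict suffix minima }i}\omega(x_{\le i})+\sum_{\text{strict suffix maxima }i}\frac1{\omega(x_{\le i})}\le3n^{2\gamma-1}(m')^\gamma.\tag{4}$$

Indeed, the left side is convex in $\log\omega$. Under any law, the infimum over $\omega$ of its expectation is $2\sum_h\sqrt{r(h)l(h)}$. Sion's minimax theorem and Fact 2.1(a) give (4).

**Classes.** Let $\alpha_i=i-\max(\{j<i:x_j<x_i\}\cup\{0\})$, and define $\alpha_i'$ in the same way with $x_j>x_i$. The *class* of position $i$ is $(\lfloor\log_2\alpha_i\rfloor,\lfloor\log_2\alpha'_i\rfloor)$. There are at most $\log_2^2(2m)$ classes, and we treat the subword of each separately. A *run* is a maximal stretch of equal letters in this subword.

We claim that if $i$ is a suffix minimum of $x$, then all letters of its subword after its run are strictly larger than $x_i$. Suppose $j>i$ has the same class and letter, with $\alpha_i,\alpha_j\in[2^v,2^{v+1})$. Then $\alpha_j=\alpha_i+j-i$, so $j-i<2^v$. A larger letter at a position $k\in(i,j)$ has $\alpha_k\le k-i<2^v$, so it lies in another class. Thus $j$ is in the run of $i$, which proves the claim. The mirror claim holds for maxima.

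**Streams.** The *rank* of a position is its place within its run. We form groups of positions. When a group begins, it sends its letter to a *stream* and receives the value $u=\rho\omega$, where $\omega$ is the weight from (4) for that stream.

- A position of rank at most $M$ is a group by itself. Its stream is given by its index in the class subword modulo $M$. There are at most $\min\{M,m\}$ such streams, each of length at most $\lceil m/M\rceil$. Play $+$ if $u\ge1$, and $-$ otherwise. The group has $\mathrm{ch}^+\le u$ and $\mathrm{ch}^-\le1/u$.
- For $K=M,2M,4M,\dots$, the ranks in $(K,2K]$ of a run form one group. All groups with the same $K$ share a stream, of length at most $m/K$. Throughout the group, play $+$ if $u\ge\sqrt{K/M}$, play $-$ if $u<\sqrt{M/K}$, and play $\downarrow$ otherwise. A sign costs at most $K$ on its own side, and $\downarrow$ costs at most $M$ on each side. So the group has $\mathrm{ch}^+\le\sqrt{KM}\,u$ and $\mathrm{ch}^-\le\sqrt{KM}/u$.

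All these choices depend only on the prefix. Each run sends at most one letter to each stream. By the claim, a group with nonzero $\mathrm{ch}^+$ is thus a strict suffix minimum of its stream. By (4), one class contributes to $\mathrm{ch}^+$ at most

$$3\rho\,n^{2\gamma-1}\Big(\min\{M,m\}\lceil m/M\rceil^\gamma+\sum_K\sqrt{KM}\,(m/K)^\gamma\Big)=O\big(\rho\,n^{2\gamma-1}M^{1-\gamma}m^\gamma\big).$$

The series is geometric because $\gamma>\frac12$. The bound on $\mathrm{ch}^-$ is symmetric, with $1/\rho$ in place of $\rho$. ∎

*Proof of Lemma 3.1.* Let $k=\lceil H/L\rceil\le2H/L$ and $X=(nL)^{2\gamma-1}(MH)^{1-\gamma}$.

Suppose first that $n\le k$. Always playing $+$ costs at most $L$, and always playing $\downarrow$ costs at most $2nM$. The better choice costs at most $2L^\gamma(nM)^{1-\gamma}\le4X$.

Now suppose $n>k$. Split the alphabet into at most $k$ ranges, each of at most $n_0=\lceil n/k\rceil\le2nL/H$ consecutive letters. Split the positions into at most $k$ consecutive blocks of length $L$. A *box* is a pair consisting of a range and a block. Cut the subword of each box into chunks of nominal lengths $1,2,4,\dots$, where the last chunk may be incomplete. Each nominal length is at most the number of letters in the box, and their sum is at most twice that number.

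On a chunk of nominal length $m$, use Lemma B.1 with $\rho=k(m/H)^\gamma$. Put $F_0=F(n_0,H)=O(\log^2(2H))X$. Since $F(n_0,m)\le F_0(m/H)^\gamma$, the chunk has

$$\mathrm{ch}^-\le F_0/k,\qquad \mathrm{ch}^+\le kF_0(m/H)^{2\gamma}\le kF_0\,m/H.$$

A suffix extremum of the whole word is also one of its chunk, so we may add these bounds.

The suffix maxima of the whole word have nonincreasing letters. They follow a monotone staircase through the boxes and meet at most $2k-1$ of them. Each box has at most $\log_2(2H)$ chunks, so $\mathrm{ch}^-(\text{all positions})\le2F_0\log_2(2H)$.

The last $L$ positions meet at most two blocks, whose chunks have total nominal length at most $4L$. So $\mathrm{ch}^+(\text{last }L\text{ positions})\le4kF_0L/H\le8F_0$. ∎

### B.2 Analysis of Algorithm 1

Let $H\le2T$ and $\kappa=c_2\iota^6$, for a large absolute constant $c_2$. Assume $B\ge\kappa^{3/2}\sqrt H$, and put $R=B^{2\gamma-1}H^{1-\gamma}$. Since $\frac12<\gamma\le\frac23$,

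$$\sqrt H\le R,\qquad \kappa R=\kappa B(H/B^2)^{1-\gamma}\le B.\tag{5}$$

Call a string *easy* if it has length at most $H$ and $D_y\le B$. If $y_1\dots y_t$ is easy with witness $p$, the center of epoch $j$ satisfies $|c-p|\le B/2^j$. Every interval $I\subseteq[t]$ inside that epoch therefore satisfies

$$\Big|\sum_{s\in I}(y_s-c)\Big|\le2B.\tag{6}$$

**Nice event.** Each account, with report $p$ and width $\epsilon$, defines three predictable rules for selecting rounds of its epoch: those using the account, those with $p_s\le p-\epsilon$, and those with $p_s\ge p+\epsilon$. An epoch has $O(\sqrt H)$ accounts. By Azuma's inequality and a union bound, with probability at least $1-\delta/(2T)$, any $m$ consecutive rounds selected by any such rule satisfy

$$\Big|\sum(y_s-\mu_s)\Big|\le\sqrt{\iota m}.\tag{7}$$

We work on this event and fix an epoch. Let $\Phi(t)$ be the sum of $|Z|$ over its accounts after round $t$. This bounds the epoch's $\mathrm{Cal}_1$ so far.

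In the next three lemmas, fix an account with $Z>1$ after round $t$. Let it have cell $i$, width $\epsilon$ and report $p$. Let $t_0\le t$ be the last round in which its balance rose from at most $1$ to above $1$. Round $t_0$ is a placement, because a correction cannot cause this crossing. The report was not clipped to $1$, since such an account never has a positive balance. Each lemma has a mirror version for $Z<-1$, with the same proof.

**Lemma B.2.** *We have $Z\le1+\iota/\epsilon+3\epsilon m_+$. Here $m_+$ is the number of placements in the account during $[t_0,t]$ if it is a plus account, and $0$ otherwise.*

*Proof.* Suppose the account is used $m$ times in $[t_0,t]$. A placement in a plus account has $\mu_s-p\le2\epsilon$. Every other use has $\mu_s-p\le-\epsilon$. By (7),

$$Z\le1+\sqrt{\iota m}-\epsilon m+3\epsilon m_+\le1+\iota/\epsilon+3\epsilon m_+.\qquad∎$$

**Lemma B.3.** *At time $t$, each placement in the account during $[t_0,t]$ is a suffix minimum in the word of its cell's family and in the word of its parent's family, whenever these families exist.*

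*Proof.* The account is not correctable at any placement round $s\in(t_0,t]$. Hence $\mu_s>p-\epsilon\ge c+(i-2)\epsilon$. The cell index of $\mu_s$ is thus at least $i-2$ at width $\epsilon$, and at least $\lfloor i/2\rfloor-1$ at width $2\epsilon$. Indices within a family agree modulo $3$, so no smaller letter is appended to either word. ∎

**Lemma B.4 (loaded accounts are young).** *Suppose $y_1\dots y_t$ is easy and $\Phi(s)\le B$ for all earlier rounds $s<t$ of the epoch. If the account lies in an upper band at distance $w$, then $t-t_0+1\le13B/w$.*

*Proof.* Put $z=p-\epsilon$. Since $i\ge4$ and $i\epsilon\ge w$, we have $z\ge c+w/2$.

While any upper account is loaded, every placement has $\mu_s>c$, so no lower account can become loaded. The converse also holds. Upper and lower accounts are therefore never loaded at the same time.

Let $I=(t_0,t]$. If $s\in I$ and $\mu_s\le z$, our account is loaded and correctable, so the priority rule gives $p_s\ge p>z$. Every round of $I$ with $p_s\le z$ thus has $\mu_s>z$. By (7),

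$$\sum_{s\in I:\,p_s\le z}(y_s-z)\ge-\sqrt{\iota H}\ge-B.$$

Over the other rounds of $I$, the sum of $y_s-p_s$ is the change in the total balance of the accounts with reports above $z$. Since $\Phi$ changes by at most $1$ per round,

$$\sum_{s\in I:\,p_s>z}(y_s-z)\ge\sum_{s\in I:\,p_s>z}(y_s-p_s)\ge-2B-1.$$

Combining these bounds with (6),

$$\frac w2|I|\le\sum_{s\in I}(y_s-c)-\sum_{s\in I}(y_s-z)\le6B.$$

As $w\le1\le B$, it follows that $|I|+1\le13B/w$. ∎

**Lemma B.5.** *If $y_1\dots y_t$ is easy, then $\Phi(t)\le\kappa R$.*

*Proof.* We use induction on $t$ within the epoch. By (5), the induction hypothesis makes Lemma B.4 available. For a family $f$ of width $\epsilon_f$, let $Q_f$ be the charge bounded by Lemma 3.1, or by its mirror image, on the current word.

Accounts with $|Z|\le1$ contribute $O(\sqrt H)$. Consider the accounts with $Z>1$. By Lemma B.3, their placements since $t_0$ are suffix minima. We check that $Q_f$ counts these positions. In a lower family, it includes $\mathrm{ch}^+$ of all positions. In an upper family, Lemma B.4 places them among the last $L$. The same holds in a non-central parent's family, which has the same distance $w$ and hence the same $L$.

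Now sum the two parts of Lemma B.2.

- *The terms $3\epsilon m_+$.* Forced placements contribute at most $3\epsilon_0H\le3\sqrt H$. The other placements have action $+$, so they contribute at most $3\sum_f\epsilon_fQ_f$.
- *The terms $1+\iota/\epsilon$.* Cells with $-8\le i<8$ contribute $O(\iota\sqrt H)$ over all widths. Every other cell has a parent in some family $f$, and that parent answered $\downarrow$ in round $t_0$. Its letter contributes $1/(2\epsilon)$ to $\epsilon_fQ_f$ and is shared by at most four accounts. These cells contribute $O(\iota)\sum_f\epsilon_fQ_f$.

Accounts with $Z<-1$ are handled symmetrically. There are $O(\log^2(2H))$ families, and Lemma 3.1 gives

$$\epsilon_fQ_f\le O(\log^3(2H))\,(wL)^{2\gamma-1}H^{1-\gamma}=O(\iota^3R).$$

Hence $\Phi(t)=O(\iota\sqrt H+\iota^6R)$, with a constant that does not depend on $c_2$. Taking $c_2$ large completes the induction. ∎

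### B.3 Proof of Theorem 3.2

Sum Lemma B.5 over the epochs. With probability at least $1-\delta/(2T)$, the informed forecaster has error at most $\tau_{H,B}=1+\kappa R\log_2(2H)$ on every easy prefix.

We now remove the knowledge of $\mu_t$. All possible reports, over all possible centers, lie in one finite set. Consider the $H$-round zero-sum game in which the forecaster uses this set and loses if its error exceeds $\tau_{H,B}$ on some easy prefix. Both players have finitely many pure strategies. Against a known mixed adversary, the forecaster can compute $\mu_t$ and run Algorithm 1, losing with probability at most $\delta/(2T)$. By the minimax theorem, one randomized forecaster achieves this against all adversaries. After round $H$, let it predict $1/2$.

Apply Lemma 2.3 to these forecasters with $B=\max\{B_0,\kappa^{3/2}\sqrt H\}$, where $H$ and $B_0$ range over the powers of two in $[1,2T]$. There are $O(\log^2T)$ of them. The outcomes on any interval $I$ are easy for one whose threshold is $\tilde O(\sqrt{|I|}+|I|^{1-\gamma}D_y(I)^{2\gamma-1})$. Lemma A.1 replaces $D_y$ by $D_q$. ∎

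## Appendix C: Omitted Proofs in Section 4

### C.1 Computing the Forecast

We have $g_i(y)=\beta_i^+(y-b_i)+\beta_i^-(a_i-y)$. Each coefficient $\beta_i^\pm$ is zero if its update is skipped and positive otherwise. So $g_i$ is affine and nonpositive on $[a_i,b_i]$. Also, $b_i=a_{i+1}$.

Suppose the lowest allowed index $i$ has slope at most $0$. It is then not a positive wall, so $a_i=0$ and $g_i\le0$ on $[0,1]$. In this case we play $i$. Symmetrically, we play the highest allowed index if its slope is at least $0$.

Otherwise, binary search finds adjacent allowed indices $i$ and $i+1$ whose slopes are positive and nonpositive, respectively. Mix them so that the slope vanishes. The resulting constant is nonpositive, as evaluation at $b_i$ shows.

A round changes the $O(\log T)$ capitals of one index. Loaded indices are kept on a stack, and unplayed indices are initialized lazily, since their slopes have a closed form. Tracking the error for Lemma 2.3 takes one search-tree update. The total is $O(\log T)$ operations, counting elementary functions at unit cost.

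### C.2 Technical Lemmas

For a set $S$ of rounds, define the one-sided errors

$$G^+(S,z)=|S|\,\mathrm{KL}(\max\{\bar y_S,z\},z),\qquad G^-(S,z)=|S|\,\mathrm{KL}(\min\{\bar y_S,z\},z).$$

Both are subadditive over disjoint sets, by convexity. Moreover, $G^-$ is nondecreasing in $z$.

**Lemma C.1.** *With probability at least $1-\delta/(2T)$, the following holds in every epoch and for every $i$. Any set $S$ of consecutive updates of $A_i^+$ has $G^+(S,b_i)\le\iota$, and any set $S$ of consecutive updates of $A_i^-$ has $G^-(S,a_i)\le\iota$.*

*Proof.* The total capital starts at $2k_0N$ and grows by at most $2k_0$ per round in expectation. We only use $B\le5T$, so $N$ is polynomial in $T$. By Markov's inequality and a union bound over rounds, all capitals stay below $e^{\iota/2}$ with the stated probability.

Suppose $\bar y_S>b=b_i$, and let $f(\lambda)=\sum_{t\in S}\ln(1+\lambda(y_t-b)/b)$. After the last update in $S$ we have $A^+_{i,k}\ge e^{f(2^{-k})}$, so $f(2^{-k})\le\iota/2$.

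The function $f$ is concave with $f(0)=0$, and it equals $G^+(S,b)$ at $\lambda^*=(\bar y_S-b)/(1-b)\le1$. If $\lambda^*\ge2^{-k_0}$, some $2^{-k}$ lies in $[\lambda^*/2,\lambda^*]$, and concavity gives $f(\lambda^*)\le\iota$. Otherwise $f(\lambda^*)\le T\lambda^*/b\le1$. The bound for $A^-_i$ is symmetric. ∎

We work on this event and fix an epoch. We treat positive indices, since negative ones are symmetric.

**Lemma C.2.** *Let $j>0$ be unloaded at the start of an interval $I$, and let $S$ be its plays in $I$. Then $G^-(S,z_j)\le2\iota$.*

*Proof.* Every play made while $j$ is unloaded updates $A_j^-$, and $a_j=z_j$. If all plays in $S$ are of this kind, apply Lemma C.1.

Otherwise, split $S$ at the last play made while $j$ is loaded. The earlier plays raised $Z_j$ from a nonpositive to a positive value, so they have $G^-=0$. That play itself has $G^-\le\ln T$. The later plays have $G^-\le\iota$ by Lemma C.1. ∎

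Call a string *easy* if $\Lambda_y\le B$. Suppose $y_1\dots y_t$ is easy with witness $p$, and $t$ lies in epoch $j$. Then $d(c,p)\le\sqrt{B/2^j}$ and $d(z_0,c)\le2T^{-1/2}$. Every interval $I\subseteq[t]$ inside the epoch therefore satisfies

$$\sqrt{|I|}\;d(\bar y_I,z_0)\le4\sqrt B.\tag{8}$$

**Lemma C.3 (walls are young).** *Suppose $y_1\dots y_t$ is easy and $i>0$ is loaded after round $t$. Let $J_i=[t_0,t]$, where $t_0$ is the last round in which $i$ became loaded. Then $|J_i|\,d(z_i,z_0)^2=O(B+N\iota)$.*

*Proof.* Index $i$ was allowed and unloaded at the start of round $t_0$, so no $j\ge i$ was loaded then. Only indices $j\ge i$ are played in $J_i$. By subadditivity, monotonicity in $z$ and Lemma C.2, we have $G^-(J_i,z_i)\le2N\iota$. By (1),

$$\theta(\bar y_{J_i})\ge\theta(z_i)-\sqrt{2N\iota/|J_i|}.$$

Combining this with (8) proves the lemma. ∎

### C.3 Proof of Theorem 4.1

Fix an easy prefix ending at $t$. The error of the current epoch is $\sum_i[G^+(S_i,z_i)+G^-(S_i,z_i)]$, where $S_i$ is the set of plays of $i$. By construction, both $a_i$ and $b_i$ are within $d$-distance $d(z_i,z_0)/K+3T^{-1/2}$ of $z_i$.

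Index $0$ always updates both of its capitals, so it contributes $O(\iota^2)$ by Lemma C.1 and (1). For $i>0$, Lemma C.2 gives $G^-(S_i,z_i)\le2\iota$, and $G^+(S_i,z_i)=0$ unless $i$ is loaded.

Let $i>0$ be loaded, and put $S'_i=S_i\cap J_i$. The plays of $i$ before $J_i$ have $G^+=0$. Lemma C.1 and (1) give $\theta(\bar y_{S_i'})\le\theta(b_i)+\sqrt{\iota/|S'_i|}$. Applying (1) again,

$$G^+(S_i,z_i)\le G^+(S_i',z_i)\le O(\iota)\big(\iota+|S_i'|\,d(z_i,z_0)^2/K^2\big).$$

Group the loaded indices into $O(\log T)$ bands of the form $d(z_i,z_0)\in[w,2w)$. The intervals $J_i$ are nested, because an index is not played while a larger one is loaded. The disjoint sets $S'_i$ of a band therefore all lie in the interval $J_i$ of its smallest loaded index. By Lemma C.3, each band has

$$\sum_i|S_i'|\,d(z_i,z_0)^2=O(B+N\iota).$$

The error of the epoch is thus $\tilde O(N+(B+N)/K^2)=\tilde O(B^{1/3})$. Summing over the $O(\log T)$ epochs preserves this bound, and a single round has error at most $\ln T$.

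Apply Lemma 2.3 with $B$ ranging over the powers of two in $[1,5T]$. The outcomes on any interval $I$ are easy for some such $B\le2(1+\Lambda_y(I))$. Lemma A.1 and (1) complete the proof. ∎
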